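# OPTIMAL RISK BOUNDS FOR REGRESSION GRAPHS OVER EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a ball of $\mathbb R^d$ under the weak learning hypothesis of Caponnetto and Smale for random half-spaces. We prove that the minimax risk is of order $m^{-2d/(5d-2)}$ for $d\ge3$, $m^{-4/7}$ for $d=1$, and $m^{-1/2}$ up to a logarithmic factor for $d=2$. A regression graph built in polynomial time attains this rate for every marginal distribution. The proof rests on a characterization of the hypothesis by level sets and on a regularity theorem for the functions that satisfy it. The results extend to Sobolev weak learners of order $s>d/2$, with a transition at $s=3/2$.

## 1. Introduction

For estimators that are piecewise constant on a tree partition, optimal rates are known over many smoothness classes [2], [17]. Regression graphs, whose cells are merged as well as split, come from boosting theory [14], [11]. They are analyzed under a weak learning hypothesis in place of smoothness.

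Caponnetto and Smale [4] gave this hypothesis a geometric form. In their main example $X$ is a ball of $\mathbb R^d$, $\pi$ is the uniform measure on the half-spaces $c$ cutting it, and the regression function satisfies
$$\operatorname{var}_\nu^2(f_\rho)\le4V^2\int\operatorname{cov}^2_\nu(f_\rho,\chi_c)\,d\pi(c)\quad\text{for every probability measure }\nu\text{ on }X.\tag{1}$$
They proved that greedy merges and random splits then achieve risk $m^{-1/6}$ from $m$ samples, up to a logarithm. They also proved that (1) holds on a ball of an RKHS of smoothness $(d+1)/2$. Conditions of the same kind underlie boosting by multicalibration [10].

These works leave open which functions satisfy (1), and how fast they can be learned. We answer both questions in every fixed dimension.

Condition (1) says that each level set of $f_\rho$ is cut out, with margin, by a Sobolev function of its own (Proposition 3). These functions need not resemble one another, but together they force some regularity on $f_\rho$. For $d\ge3$ it has one derivative in $L^{2d-1}$, and neither exponent can be improved (Theorem 2 and Section 4). This regularity leads to our risk bound (Theorem 1), which has a matching lower bound (Theorem 3). With Appendix B, they give the following Corollary.

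**Corollary 1.** *Let $X$ be a ball of $\mathbb R^d$, and let $\rho$ range over the distributions on $X\times[-M,M]$ that satisfy (1). Put*
$$\beta=\frac47\quad(d=1),\qquad\beta=\frac{2d}{5d-2}\quad(d\ge2).$$
*There is $C=C(d,M,V)$ such that, for $m\ge2$,*
$$C^{-1}m^{-\beta}\le\inf_{\hat f}\sup_\rho\mathbb E\|\hat f-f_\rho\|_\rho^2\le Cm^{-\beta},$$
*with an extra factor $(\log m)^{1/3}$ on the right if $d=2$. The upper bound is attained by a regression graph with half-space cuts, computed in time polynomial in $m$, of expected size at most $Cm^{1-\beta}(\log m)^{d+2}$.*

This rate is polynomially slower than the classical rate $m^{-(d+1)/(2d+1)}$ of the Sobolev ball, so the RKHS of [4] accounts for only a small part of the class. For $d\ge3$ no estimator linear in the outputs attains it. Such estimators, which include kernel ridge regression with any fixed kernel, cannot beat $m^{-2/(d+2)}$.

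The size of the graph is minimal up to logarithms. For $d\ge5$ no tree of this size suffices, since approximation of $|x|^2$ by constants on $N$ convex cells saturates at order $N^{-2/(d+1)}$ (see [6]).

Our algorithm is not the greedy one of [4]. It chooses its cuts by optimization, and the degree of its polynomial running time grows with $d$. We do not determine whether a logarithm is needed when $d=2$.

Several ingredients are borrowed. The reduction of regression to weighted classification follows [13]. Polynomial boundary pieces on dyadic trees, coded relative to their parents, come from the work on edges in images [12], [7], [5]. The penalization argument follows [1], and Proposition 3 adapts the duality between weak learning and margins [9]. Our estimate on zero sets is related to the theorem of Bourdaud and Meyer [3] on the map $g\mapsto|g|$, where the same threshold $3/2$ occurs.

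Section 2 describes the Algorithm and proves the risk bound. Section 3 contains the characterization and the regularity theorem, and Section 4 the lower bounds. Appendix A proves the approximation estimate used in Section 2. Appendix B treats the points specific to half-spaces.

## 2. The learning problem

The samples $(x_i,y_i)$, $i=1,\dots,m$, with $m\ge2$, are independent with law $\rho$ on $X\times[-M,M]$. Here $X$ is any compact subset of $[0,1)^d$, for instance the support of the marginal $\rho_X$. We write $f_\rho(x)=\mathbb E(y\mid x)$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

Fix $s>d/2$, with $s<3/2$ if $d=1$, and let $\|\cdot\|_s$ be the norm of $H^s=H^s(\mathbb R^d)$. Functions in $H^s$ are continuous and vanish at infinity. The letter $C$ denotes constants that depend only on $d,s,M,V$ and $X$.

### 2.1. Splits

A *regression graph* is a finite rooted acyclic directed graph. Each inner node carries a subset of $X$, its *cut*, and has two outgoing edges, followed according to whether $x$ lies in the cut. The leaves carry real values. The *size* is the number of inner nodes. Edges with a common endpoint represent merges.

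We work with the following form of the weak learning hypothesis.

**Hypothesis 1.** For every probability measure $\nu$ on $X$ there is $g\in H^s$ with $\|g\|_s\le V$ and $\operatorname{cov}_\nu(f,g)\ge\operatorname{var}_\nu(f)$.

Let $\mathcal W$ be the class of Borel functions $f:X\to[-M,M]$ that satisfy it.

**Example 1.** Let $X$ be the ball of center $o$ and radius $R$. Let $\pi$ be the law of $\{x:\omega\cdot(x-o)>p\}$, with $(\omega,p)$ uniform on $S^{d-1}\times(-R,R)$. Condition (1) is invariant under translations and dilations, so we may place $X$ in the unit cube. In this Example we always take $s=(d+1)/2$. Appendix B proves the following.

**Proposition 1.** *In Example 1, each of (1) and Hypothesis 1 implies the other, with $CV$ in place of $V$.*

**Example 2** (compare [11]). If $\|g\|_s\le V$ and $\Psi$ is nondecreasing and $1$-Lipschitz, then $f=\Psi\circ g$ satisfies Hypothesis 1. Indeed $(f(x)-f(y))(g(x)-g(y))\ge(f(x)-f(y))^2$, and we integrate against $\nu\times\nu$.

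The rates are expressed by the exponents
$$\theta=\min\Big(1,\frac{2s}3\Big),\qquad\alpha=1+\frac{2(d-\theta)}{2s-\theta},\qquad\beta=\frac2{2+\alpha}.\tag{2}$$
Thus $\alpha=3d/(2s)$ for $s\le3/2$, and $\alpha=1+(d-1)/(s-\frac12)$ for $s\ge3/2$. Always $\theta<d$ and $\alpha>1$. In Example 1, $\beta$ is the exponent of Corollary 1. We set $L_m=(\log m)^{1/3}$ if $s=3/2$, and $L_m=1$ otherwise.

### 2.2. Description of the algorithm

Let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $[0,1)^d$. Each cube $Q$ has local coordinates ranging over $[0,1)^d$.

All polynomials have degree less than $s$, and $N_0$ is the number of their coefficients. Let $|P|_Q$ be the largest modulus of a coefficient of $P$ in the local coordinates of $Q$. It is equivalent to $\sup_Q|P|$, uniformly in $Q$.

A *patch* is a tree obtained from $[0,1)^d$ by repeatedly dividing cubes into their $2^d$ children, with the following data.

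- Its depth is at most $\lceil\log_2m/(s-d/2)\rceil$.
- Every node $Q$ carries a polynomial $P_Q$ with integer local coefficients and $|P_Q|_Q\le m$.
- Every leaf is marked *in*, *out* or *cut*.

The patch defines a set $S$. It consists of the leaves marked *in*, together with the parts $\{P_Q\ge0\}$ of the leaves marked *cut*. We use the same letter for the patch and for the set. Its *cost* is
$$\Lambda(S)=\lambda\sum_{\text{nodes }Q}\log\big(2+|P_Q-P_{Q'}|_Q\big),$$
where $Q'$ is the parent of $Q$, and $P_{Q'}=0$ at the root.

The constant $\lambda=\lambda(N_0)$ is so large that $\sum_{k\in\mathbb Z^{N_0}}(2+|k-v|_\infty)^{-\lambda}\le1/4$ for all $v\in\mathbb R^{N_0}$. A node is either divided or given one of three marks, so induction on the depth gives
$$\sum_Se^{-\Lambda(S)}\le1.\tag{3}$$

Put
$$\varepsilon=M2^{-\lceil\log_2m/(2+\alpha)\rceil},\qquad A=\varepsilon\mathbb Z\cap(-M,M),\qquad\tau=\frac\varepsilon{8M^2},\qquad h_t=2^{2-t}M,$$
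and define $T$ by $h_T=\varepsilon$.

`Algorithm.`

- For each $a\in A$, find a patch $\hat S_a$ minimizing $\tau\sum_i(a-y_i)\chi_S(x_i)+2\Lambda(S)$. Set $\hat S_a=X$ for $a\le-M$, and $\hat S_a=\emptyset$ for $a\ge M$.
- Draw a constant $f_0$ uniformly from $\varepsilon\mathbb Z\cap[-M,M)$.
- For $t=1,\dots,T$, and each level set $\{f_{t-1}=a\}$:
  - split it along the cuts of $\hat S_a$;
  - merge the pieces inside $\hat S_a$ and set $f_t=a+h_t/2$ there;
  - merge the other pieces and set $f_t=a-h_t/2$ there.
- Output $\hat f=f_T$.

The first step is a dynamic program. For each cube, and each possible polynomial of its parent, we compute the least contribution of a subtree rooted at that cube, starting from the smallest cubes. There are polynomially many cubes and polynomials, so the running time is polynomial in $m$.

The last steps perform a binary search with a random offset, in which each level $a$ occurs at most once. Hence $\hat f$ is a regression graph of size at most $C\sum_{a\in A}\Lambda(\hat S_a)$.

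If $s\le2$, all its cuts are half-spaces, which covers Example 1 for $d\le3$. For $d\ge4$, Appendix B replaces the polynomial cuts by half-spaces and further merges.

### 2.3. Error analysis

**Theorem 1.** *If $f_\rho\in\mathcal W$, then for every marginal $\rho_X$ the Algorithm satisfies*
$$\mathbb E\|\hat f-f_\rho\|^2_\rho\le CL_mm^{-\beta},\qquad\mathbb E\sum_{a\in A}\Lambda(\hat S_a)\le CL_mm^{1-\beta}.$$

The proof uses the following Proposition, which Appendix A derives from the results of Section 3.

**Proposition 2.** *Let $f\in\mathcal W$ and $m\ge C$. There are patches $S_a$, $a\in A$, such that $S_a$ contains $\{f\ge a+\varepsilon\}$, $S_a$ is disjoint from $\{f\le a-\varepsilon\}$, and*
$$\sum_{a\in A}\Lambda(S_a)\le CL_m\varepsilon^{-\alpha}.$$

*Proof of Theorem 1.* For bounded $m$ the claim is trivial, so assume Proposition 2 applies. Write $f=f_\rho$ and
$$\ell_a(S)=\int_{S\triangle\{f>a\}}|f-a|\,d\rho_X,\qquad p_a=\rho_X\{|f-a|<\varepsilon\}.$$
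Then $\sum_ap_a\le2$ and $\ell_a(S_a)\le\varepsilon p_a$.

*Step 1. The errors at each level.* Fix $a\in A$ and let $\zeta_S(x,y)=(a-y)(\chi_S-\chi_{\{f>a\}})(x)$. We have
$$\mathbb E\zeta_S=\ell_a(S),\qquad|\zeta_S|\le2M,\qquad\mathbb E\zeta_S^2\le4M^2\big(\ell_a(S)/\varepsilon+p_a\big).$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that
$$\mathbb Ee^{-\tau\zeta_S}\le\exp\big(-\tfrac\tau2(\ell_a(S)-\varepsilon p_a)\big).$$
By (3), the variables
$$Z_S=\tfrac{m\tau}2\big(\ell_a(S)-\varepsilon p_a\big)-\tau\sum_i\zeta_S(x_i,y_i)-\Lambda(S)$$
satisfy $\mathbb E\sum_Se^{Z_S}\le1$. Jensen's inequality gives $\mathbb EZ_{\hat S_a}\le0$.

The patch $\hat S_a$ minimizes $\tau\sum_i\zeta_S(x_i,y_i)+2\Lambda(S)$. Comparing it with $S_a$, we obtain
$$\mathbb E\Big[\tfrac{m\tau}2\ell_a(\hat S_a)+\Lambda(\hat S_a)\Big]\le\tfrac32m\tau\varepsilon p_a+2\Lambda(S_a).$$
Sum over $a$ and use $\varepsilon^{-\alpha}\le Cm\varepsilon^2$. This gives
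$$\varepsilon\sum_a\mathbb E\ell_a(\hat S_a)\le CL_m\varepsilon^2,\qquad\sum_a\mathbb E\Lambda(\hat S_a)\le CL_mm\varepsilon^2.\tag{4}$$

*Step 2. The search.* Fix the sample and a point $x$. Let $I_t$ be the closed interval of length $h_t$ centered at $f_t(x)$, and let $\delta_t$ be its distance from $f(x)$. Each $I_t$ is one half of $I_{t-1}$, and $\delta_0=0$.

If $\delta_t>\delta_{t-1}$, then the level $a=f_{t-1}(x)$ belongs to $A$ and $\delta_t=|f(x)-a|$. Moreover this level is *wrong*, meaning that $x\in\hat S_a\triangle\{f>a\}$.

Suppose $\delta_T>0$, and take the first $t$ with $\delta_t\ge\delta_T/2$. Then $\delta_T/2<\delta_T-\delta_{t-1}\le2h_t$. So there is a wrong level $a$ with
$$\delta_T\le2|f(x)-a|,\qquad h_t\ge|f(x)-a|/4,\qquad a-f_0\in h_t\mathbb Z.$$

For fixed $a$, the events $\{a-f_0\in h_t\mathbb Z\}$, $1\le t\le T$, are nested and have probabilities $\varepsilon/h_t$. The last two conditions therefore hold for some $t$ with probability at most $4\varepsilon/|f(x)-a|$. Hence
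$$\mathbb E_{f_0}\delta_T^2\le16\varepsilon\sum_{a\text{ wrong}}|f(x)-a|.$$
Since $|\hat f(x)-f(x)|\le\delta_T+\varepsilon/2$, integration gives
$$\mathbb E\|\hat f-f\|_\rho^2\le32\varepsilon\sum_a\mathbb E\ell_a(\hat S_a)+\varepsilon^2/2.$$
The Theorem follows from (4), because $\varepsilon^2\le M^2m^{-\beta}$. □

## 3. Oscillation estimate on level sets

We first characterize the class $\mathcal W$.

**Proposition 3.** *A bounded Borel function $f$ satisfies Hypothesis 1 if and only if, for every $a\in(\inf f,\sup f)$, there are $g$ with $\|g\|_s\le V$ and $b\in\mathbb R$ such that*
$$(f-a)(g+b)\ge(f-a)^2\quad\text{on }X.$$

*Proof.* For sufficiency we may assume $\operatorname{var}_\nu(f)>0$. Take $a=\int f\,d\nu$ and integrate the inequality.

For necessity, take finitely many pairs of points with $f(p_i)>a>f(q_i)$, and weights $\mu_i\ge0$ of sum one. Let $\nu$ be the probability measure proportional to
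$$\sum_i\mu_i\Big(\frac{\delta_{p_i}}{f(p_i)-a}+\frac{\delta_{q_i}}{a-f(q_i)}\Big).$$
For every function $u$, the integral $\int(f-a)u\,d\nu$ is a fixed positive multiple of $\sum_i\mu_i(u(p_i)-u(q_i))$. In particular $\int f\,d\nu=a$, and Hypothesis 1 gives $g$ in the ball of radius $V$ with
$$\sum_i\mu_i\big[(g-f)(p_i)-(g-f)(q_i)\big]\ge0.$$

As $g$ ranges over this ball, the vector of brackets ranges over a compact convex set. Since the weights were arbitrary, the separation theorem shows that this set meets the nonnegative orthant.

By weak compactness of the ball, one $g$ serves for all pairs. That is,
$$\inf_{\{f>a\}}(g-f)\ge\sup_{\{f<a\}}(g-f).$$
Choose $b$ so that $-a-b$ lies between these two numbers. □

For $f\in\mathcal W$ the constant $b$ just found is bounded by $C$. Multiplying it by a cutoff function, we get functions $g_a$ with $\|g_a\|_s\le C$ and
$$g_a\ge f-a\ \text{ on }\{f>a\},\qquad g_a\le f-a\ \text{ on }\{f<a\}.\tag{5}$$

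Thus an oscillation of $f$ forces an oscillation of $g_a$ across zero, for every intermediate level $a$. We now show that oscillations across zero obey a better estimate than arbitrary ones.

For a sequence $(w_k)_{k\in\mathbb Z}$ and $q\ge1$, define the seminorm
$$V_q(w)=\sup_{k_1<k_2<\cdots}\Big(\sum_i|w_{k_{i+1}}-w_{k_i}|^q\Big)^{1/q}.$$
Call $k$ a *crossing* of a sequence $G$ if $G_k\le0<G_{k+1}$ or $G_k\ge0>G_{k+1}$.

**Proposition 4.** *Let $G_k\to0$ as $k\to+\infty$. Put $w_k=G_{k+1}-G_k$ and $\varphi(u)=u|u|^{q-1}$. Then*
$$\sum_{k\text{ crossing}}|w_k|^q\le2V_q(w)^q\le2^q\sum_k|\varphi(w_{k+1})-\varphi(w_k)|.$$

*Proof.* If $G_k\le0<G_{k+1}$, there is a first $k'>k$ with $w_{k'}<0$, and $|w_k|\le|w_k-w_{k'}|$. The sequence $G$ is positive from $k+1$ to $k'$, so the intervals $[k,k']$ of different upward crossings are disjoint. The upward crossings therefore contribute at most $V_q(w)^q$. The same holds for the downward ones.

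The second inequality follows from $|u-v|^q\le2^{q-1}|\varphi(u)-\varphi(v)|$. □

Write $\operatorname{osc}(g,E)=\sup_Eg-\inf_Eg$, with value zero if $E$ is empty.

**Proposition 5.** *For $g\in H^s$ and $j\ge0$,*
$$\sum_{\substack{Q\in\mathcal D_j\\ g\text{ has a zero in }Q}}\operatorname{osc}(g,Q)^2\le C\|g\|_s^2\,2^{j(d-3\theta)},$$
*with an extra factor $j+1$ if $s=3/2$.*

*Proof.* Let $r=2^{-j}$ and $K=2d+3$. For a cube $Q$ with lower corner $x$, let $L$ be a best uniform affine approximation of $g$ on $x+[-Kr,Kr]^d$, and let $E(Q)$ be its error. Put $b=r\max_l|\partial_lL|$, so that
$$\operatorname{osc}(g,Q)\le db+2E(Q).$$
If $b\le4E(Q)$, this is at most $CE(Q)$.

Suppose instead that $b>4E(Q)$ and that $g$ has a zero in $Q$. Then $\operatorname{osc}(g,Q)$ and $|g(x)|$ are at most $(d+1)b$. In the direction $e_l$ that realizes $b$, the increments of $k\mapsto g(x+kre_l)$, $|k|\le K$, have a constant sign and modulus greater than $b/2$. The values at $k=\pm K$ therefore have opposite signs, and one of these increments is a crossing. Each crossing arises in this way from at most $2K$ cubes.

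By Proposition 4, the sum to be estimated is at most $CN(g)^2$, where
$$N(g)^2=\sum_{Q\in\mathcal D_j}E(Q)^2+\sum_{\text{lines}}V_2(w)^2.$$
The last sum runs over the axis-parallel lines of the grid $r\mathbb Z^d$, and $w$ is the sequence of increments of $g$ on the line. The functional $N$ is subadditive, and it is lower semicontinuous under uniform convergence. Proposition 4 and the Cauchy–Schwarz inequality also give
$$V_2(w)^2\le4\|w\|_{\ell^2}\|(w_{k+1}-w_k)_k\|_{\ell^2}.\tag{6}$$

Decompose $g=\sum_{i\ge0}g_i$ into dyadic frequency bands, with $g_i$ supported in $|\xi|\le2^i$ on the Fourier side. The series converges uniformly, and $\|g_i\|_{L^2}=2^{-is}c_i$ with $\sum_ic_i^2\le C\|g\|_s^2$.

For any $u$ with frequencies in $|\xi|\le2^i$, the Sobolev inequality on cubes of side $2^{-\max(i,j)}$ and Plancherel's theorem give
$$\sum_Q\sup_Q|u|^2\le C2^{d\max(i,j)}\|u\|_{L^2}^2,\tag{7}$$
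where $Q$ runs over all dyadic cubes of side $r$ in $\mathbb R^d$.

For $i\le j$, apply (7) to the first and second derivatives of $g_i$. Over the whole grid, the first differences of $g_i$ have $\ell^2$ norm at most $Cr^{-d/2}(2^ir)\|g_i\|_{L^2}$. Its second differences and its errors $E(Q)$ have $\ell^2$ norm at most $Cr^{-d/2}(2^ir)^2\|g_i\|_{L^2}$. By (6),
$$N(g_i)\le Cr^{-d/2}(2^ir)^{3/2}\|g_i\|_{L^2}.$$
For $i>j$, (7) applied to $g_i$ itself gives $N(g_i)\le C2^{id/2}\|g_i\|_{L^2}$. Therefore
$$N(g)\le Cr^{(3-d)/2}\sum_{i\le j}2^{i(3/2-s)}c_i+C\sum_{i>j}2^{-i(s-d/2)}c_i.$$
This is at most $C\|g\|_s\,r^{\min(s,3/2)-d/2}$, with an extra factor $(j+1)^{1/2}$ if $s=3/2$. Squaring proves the Proposition. □

**Theorem 2.** *Let $f\in\mathcal W$.*

*(a) For every $j\ge0$,*
$$\Big(2^{-jd}\sum_{Q\in\mathcal D_j}\operatorname{osc}(f,Q\cap X)^3\Big)^{1/3}\le C2^{-j\theta},$$
*with an extra factor $(j+1)^{1/3}$ if $s=3/2$.*

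*(b) In Example 1 with $d\ge3$, $f$ is weakly differentiable and $\|\nabla f\|_{L^{2d-1}(X)}\le C$.*

*Proof.* (a) Let $I_Q$ be the open interval between the infimum and the supremum of $f$ on $Q\cap X$. If $a\in I_Q$, then by (5) $g_a$ has a zero in $Q$ and $\operatorname{osc}(g_a,Q)\ge|I_Q|$. Now
$$\sum_Q|I_Q|^3=\int_{-M}^M\sum_{Q:\,a\in I_Q}|I_Q|^2\,da,$$
and Proposition 5 bounds the integrand for each $a$.

(b) Put $q=2d-2$. Fix a vector $v\ne0$ and a level $a\in(\inf f,\sup f)$, and let $w=g_a(\cdot+v)-g_a$.

Apply Proposition 4 to $k\mapsto g_a(x+kv)$. For almost every $x$, its right side is at most a constant times the integral of $|w|^{q-1}|\nabla w|$ along the line $x+\mathbb Rv$. Integrate over the slab $0\le x\cdot v<|v|^2$ and use Hölder's inequality:
$$\int_{\{g_a(x)g_a(x+v)<0\}}|w|^q\le C|v|\int|w|^{q-1}|\nabla w|\le C|v|^{q+1}\|\nabla g_a\|_{L^{2d}}^{q-1}\|\nabla^2g_a\|_{L^{2d/3}}.$$
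For $d\ge3$, the Sobolev embedding of $H^{(d+1)/2}$ bounds both norms by $C$.

If $a$ lies strictly between $f(x)$ and $f(x+v)$, then by (5) $x$ belongs to the domain of the first integral, and $|w(x)|\ge|f(x+v)-f(x)|$. Integrating over $a$ as in part (a), we obtain
$$\int_{X\cap(X-v)}|f(x+v)-f(x)|^{q+1}dx\le C|v|^{q+1}.$$
This is the difference quotient criterion for $\nabla f\in L^{q+1}$. □

## 4. Lower bounds

In this section $X$ contains a cube $K$ with sides parallel to the axes. The marginal is uniform on $K$, and the outputs take the values $\pm M$.

**Theorem 3.**

*(a) Every estimator satisfies $\sup_{f_\rho\in\mathcal W}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge C^{-1}m^{-\beta}$.*

*(b) For small $\delta>0$ there is $f\in\mathcal W$ such that every regression graph $G$ with half-space cuts and $\|G-f\|_\rho\le\delta$ has size at least $C^{-1}\delta^{-\alpha}/\log(1/\delta)$.*

*(c) If $\hat f=\sum_iy_iw_i$, where the functions $w_i$ depend only on $x_1,\dots,x_m$, then the supremum in (a) is at least $C^{-1}m^{-2/(d+2)}$.*

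We first construct many elements of $\mathcal W$. Here $\varepsilon$ is a free small parameter. Write $x=(u,x')$ with $u\in\mathbb R$.

Fix a smooth function $\psi$, supported in the open unit cube and positive on $[\frac14,\frac34]^d$, with $0\le\psi\le\frac12$ and $|\partial_1\psi|\le\frac12$. For a box $B$, let $\psi_B$ be $\psi$ in the local coordinates of $B$. Given disjoint boxes in $K$ and signs $\sigma_B$, put
$$F_\sigma(x)=u+\varepsilon\sum_B\sigma_B\psi_B(x).$$

**Proposition 6.** *In each of the following cases there is $\eta>0$, independent of $\varepsilon$ and $\sigma$, such that $\eta F_\sigma\in\mathcal W$ and $|\eta F_\sigma|\le M/2$.*

*(i) The boxes are cubes of side $r$, and each slab $|u-a|\le\varepsilon$ meets at most $C\varepsilon^{-2}r^{2s-d}$ of them.*

*(ii) $s>3/2$, and the boxes belong to a grid with sides $\varepsilon\times r\times\dots\times r$, where $r=\varepsilon^{2/(2s-1)}$.*

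*Proof.* For each level $a$ we find $\phi_a$ with $\|\phi_a\|_s\le C$ such that $g=2(u-a+\phi_a)$ satisfies $(F_\sigma-a)g\ge(F_\sigma-a)^2$. Since $u$ agrees on $X$ with an element of $H^s$, the claim then follows from Proposition 3 by scaling.

We use one norm estimate. A sum of $n$ disjointly supported bumps of scale $r\le1$, with uniformly smooth profiles, has $H^s$ norm at most $C\sqrt n\,r^{d/2-s}$. This is immediate for integer orders and follows for the others by interpolation.

(i) Let $\phi_a$ be the sum of the terms $\varepsilon\sigma_B\psi_B$ whose boxes meet the slab $|u-a|\le\varepsilon$. Then $\|\phi_a\|_s\le C$. On the slab and on these boxes, $g=2(F_\sigma-a)$. Elsewhere $g=2(u-a)$ and $|F_\sigma-u|\le|u-a|/2$, which gives the required inequality.

(ii) We have $\frac12\le\partial_uF_\sigma\le\frac32$, and $F_\sigma=u$ on the boundaries of the boxes. So the level set $F_\sigma=a$ is a graph $u=a+\varepsilon H(x')$ with $|H|\le\frac12$, and it lies in a single layer of the grid.

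By the implicit function theorem in local coordinates, $H$ is a sum of at most $r^{1-d}$ disjoint bumps of scale $r$ with uniformly smooth profiles. Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to one on $[-2,2]$, and put
$$\phi_a(x)=-\varepsilon H(x')\chi\big((u-a)/r\big).$$
Then $\|\phi_a\|_s\le C\varepsilon r^{1/2-s}=C$.

If $|u-a|\le2r$, then $g=2(u-a-\varepsilon H)$, and the required inequality follows from the bounds on $\partial_uF_\sigma$. Otherwise $|u-a|>2\varepsilon$, because $r\ge\varepsilon$. Then $g$ and $F_\sigma-a$ both have the sign of $u-a$, and
$$|g|\ge2|u-a|-\varepsilon\ge|F_\sigma-a|.\qquad\square$$

*Proof of Theorem 3.* Use all the boxes of a grid that lie in $K$. If $s\le3/2$, take cubes of side $r=\varepsilon^{3/(2s)}\le\varepsilon$. A slab then meets at most $C\varepsilon r^{-d}=C\varepsilon^{-2}r^{2s-d}$ of them, so case (i) applies. If $s>3/2$, use case (ii). In both cases the number $n$ of boxes is of order $\varepsilon^{-\alpha}$, and each has measure of order $1/n$. Put $f_\sigma=\eta F_\sigma$.

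(a) Changing one sign changes $f_\sigma$ on one box only, by a squared distance of order $\varepsilon^2/n$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cm\varepsilon^2/n$. This is at most $1$ when $\varepsilon$ is a small multiple of $m^{-1/(2+\alpha)}$. Assouad's lemma [16, Theorem 2.12] then gives risk at least $C^{-1}\varepsilon^2$.

(b) Suppose every $f_\sigma$ is within $\delta$ of a graph $G_\sigma$ of size at most $N$. For $z\in[\frac14,\frac34]^d$, consider the $n$ points with local coordinates $z$, one in each box. At each point, guess $\sigma_B$ from the sign of $G_\sigma-\eta u$.

On average over $z$, the fraction of wrong guesses is at most $C\delta^2/\varepsilon^2$. This is at most $1/8$ when $\varepsilon$ is a large multiple of $\delta$. So for some fixed $z$, at least half of the vectors $\sigma$ are guessed with at most $n/4$ errors. By Hoeffding's inequality this requires at least $e^{n/8}/2$ different vectors of guesses.

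On $n$ points, a half-space has at most $(n+1)^{d+1}$ possible traces. A leaf value matters only through its position among $n$ numbers. Counting also the choices of edges, graphs of size at most $N$ give at most $(n+N+2)^{C(N+1)}$ vectors of guesses. Hence $N\ge C^{-1}n/\log n$.

(c) Let $\kappa$ be the side of $K$, and let $k$ range over $(2\pi/\kappa)\{1,\dots,p\}^d$. The functions $e_k=\sqrt2\sin(k\cdot x)$ are orthonormal. By Example 2, the functions
$$\eta\,\big(k\cdot x\pm\sin(k\cdot x)\big)/|k|\tag{8}$$
belong to $\mathcal W$ and are bounded by $M/2$, for a fixed small $\eta$.

Let $R$ be the maximal risk, and put $Uf=\sum_if(x_i)w_i$. Apply the bias–variance decomposition to the two functions in (8), and subtract the biases. This gives
$$\mathbb E\sum_i\|w_i\|_\rho^2\le CR,\qquad\mathbb E\|Ue_k-e_k\|_\rho^2\le Cp^2R.$$
If the last bound is at most $1/4$, then
$$\frac{p^d}2\le\mathbb E\sum_k\langle Ue_k,e_k\rangle_\rho\le\sqrt{2p^d}\;\mathbb E\sum_i\|w_i\|_\rho\le C\sqrt{p^dmR}.$$
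Thus $R\ge C^{-1}\min(p^{-2},p^d/m)$. Take $p=\lceil m^{1/(d+2)}\rceil$. □

**Example 1.** Theorem 2(b) is sharp. The functions (8) are unbounded in every Sobolev space of order greater than one.

For the integrability exponent, apply Proposition 6(i) to cubes of side $r=\varepsilon^2$, spaced at distance $\varepsilon$ along a segment parallel to the $u$-axis. Then $\int|\nabla F_\sigma|^p\ge C_p^{-1}\varepsilon^{2d-1-p}$, which is unbounded when $p>2d-1$.

## Appendix A. Proof of Proposition 2

If $a\notin(\inf f,\sup f)$, take for $S_a$ a single node marked *in* or *out*, carrying the zero polynomial.

For the other levels take $g_a$ from (5). Let $e_a(Q)$ be the error of its best uniform approximation on $Q$ by polynomials of degree less than $s$. For $Q\in\mathcal D_j$, the Sobolev embedding and the Bramble–Hilbert lemma (see [8], which includes fractional orders) give
$$e_a(Q)\le C2^{-j(s-d/2)}|g_a|_{H^s(Q)}.$$
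The squares of these seminorms sum to at most $C\|g_a\|_s^2$. Hence
$$\sum_{Q\in\mathcal D_j}e_a(Q)^2\le C2^{-j(2s-d)}.\tag{9}$$

*Step 1. The patches.* Call $Q$ *active* for $a$ if $f$ takes on $Q\cap X$ both a value $\ge a+\varepsilon$ and a value $\le a-\varepsilon$. Call it *bad* if it is active and $e_a(Q)>\varepsilon/4$. Starting from the root, divide every bad cube. By (9), the resulting tree has admissible depth for $m\ge C$.

Put $\gamma=\varepsilon/(2N_0)$. At each node, round the local coefficients of a best approximation to multiples of $\gamma$. This gives an integer polynomial $P_Q$ with
$$\sup_Q|g_a-\gamma P_Q|\le e_a(Q)+\varepsilon/4,\tag{10}$$
and $|P_Q|_Q\le C/\varepsilon\le m$ for $m\ge C$.

An inactive leaf misses one of the two sets to be separated, so it can be marked *in* or *out*. Mark the active leaves *cut*. On them the right side of (10) is at most $\varepsilon/2$. By (5), the patch separates the two sets as required.

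*Step 2. The number of bad cubes.* Let $n_j$ count the pairs $(a,Q)$ with $Q\in\mathcal D_j$ bad for $a$. A cube is active for at most $\operatorname{osc}(f,Q\cap X)/\varepsilon$ levels. Theorem 2(a), Hölder's inequality and the bound on the depth therefore give
$$n_j\le CL_m\varepsilon^{-1}2^{j(d-\theta)}.$$
On the other hand, (9) gives
$$\sum_a\sum_{Q\in\mathcal D_j}\frac{e_a(Q)^2}{\varepsilon^2}\le E_j:=C\varepsilon^{-3}2^{-j(2s-d)},\qquad\text{so}\quad n_j\le16E_j.$$

Define the real number $J$ by $2^{J(2s-\theta)}=\varepsilon^{-2}$. By (2),
$$\varepsilon^{-1}2^{J(d-\theta)}=\varepsilon^{-3}2^{-J(2s-d)}=\varepsilon^{-\alpha}.$$
With $\kappa=\min(d-\theta,2s-d)>0$, we conclude that
$$n_j\le\bar n_j:=CL_m\varepsilon^{-\alpha}2^{-\kappa|j-J|},\qquad E_j/\bar n_j\le C2^{C|j-J|}.\tag{11}$$

*Step 3. The cost.* The roots cost $O(\varepsilon^{-1}\log(1/\varepsilon))$ in total, which is $O(\varepsilon^{-\alpha})$ because $\alpha>1$.

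Every other node $Q$ has a bad parent $Q'$. Since $e_a(Q)\le e_a(Q')$ and $e_a(Q')>\varepsilon/4$, (10) gives $|P_Q-P_{Q'}|_Q\le Ce_a(Q')/\varepsilon$. So the children of $Q'$ together cost at most $C\log(2+e_a(Q')^2/\varepsilon^2)$.

Use the concavity of the logarithm, the fact that $n\mapsto n\log(2+E_j/n)$ is increasing, and (11). The total cost of the nodes other than the roots is at most
$$C\sum_j\bar n_j\log(2+E_j/\bar n_j)\le CL_m\varepsilon^{-\alpha}\sum_j2^{-\kappa|j-J|}(1+|j-J|)\le CL_m\varepsilon^{-\alpha}.\qquad\square$$

## Appendix B. Estimates for half-spaces

Throughout this Appendix we are in Example 1.

*Proof of Proposition 1.* Let $\mu$ be the signed measure $(f-\int f\,d\nu)\nu$. Then $\mu(X)=0$ and $\operatorname{cov}_\nu(f,\chi_c)=\mu(c)$. The maximum of $\operatorname{cov}_\nu(f,g)$ over $\|g\|_s\le1$ is the dual norm $\|\mu\|_{-s}$. Its square is a constant multiple of $\int|\hat\mu|^2(1+|\xi|^2)^{-s}d\xi$. It suffices to show that this is comparable to $\int\mu(c)^2d\pi$.

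The probability $D(x,y)$ that a cut separates $x$ from $y$ is a constant multiple of $|x-y|$. By homogeneity and isotropy, it is also a constant multiple of $\int(1-\cos\xi\cdot(x-y))|\xi|^{-d-1}d\xi$. Since $\mu(X\setminus c)=-\mu(c)$, we obtain the energy distance identity [15]
$$2\int\mu(c)^2d\pi=-\iint D\,d\mu\,d\mu=\text{const}\int|\hat\mu(\xi)|^2|\xi|^{-d-1}d\xi.$$

As $2s=d+1$, the last integral is at least $C^{-1}\|\mu\|_{-s}^2$, and its part over $|\xi|\ge1$ is at most $C\|\mu\|_{-s}^2$. For $|\xi|\le1$, test $\mu$ against $e^{-i\xi\cdot x}-1$ times a smooth cutoff equal to one on $X$. This gives $|\hat\mu(\xi)|\le C|\xi|\,\|\mu\|_{-s}$, and $|\xi|^{1-d}$ is integrable on the unit ball. □

**Proposition B1.** *For $d\ge4$, the Algorithm can be modified so that Theorem 1 still holds, the running time remains polynomial, and $\hat f$ is a regression graph with half-space cuts of expected size at most $Cm^{1-\beta}(\log m)^{d+2}$.*

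*Proof.* Let $b_j$ be the least nonnegative integer with $2^{b_j}\ge C_02^{-j/2}/\varepsilon$, where $C_0=C_0(d,M,V)$ is large. We make two changes.

- On a leaf in $\mathcal D_j$ marked *cut*, evaluate $P_Q$ at the local coordinates truncated to $b_j$ binary digits.
- For every leaf in $\mathcal D_j$ with $2^{-j}\le\varepsilon$, add $2^{b_j}$ to $\Lambda$.

Inequality (3) and the dynamic program are unaffected.

*Step 1. Proposition 2 remains true.* On an active leaf, $g_a$ has a zero. Since $H^s$ embeds in the Hölder space $C^{1/2}$, we have $\varepsilon\le\sup_Q|g_a|\le C2^{-j/2}$. By (10), $|\gamma P_Q|_Q\le C2^{-j/2}$. For large $C_0$, truncation therefore changes $\gamma P_Q$ by at most $\varepsilon/4$, and the separation is preserved.

Over all levels there are at most $C\varepsilon^{-3}2^{-j}$ leaves in $\mathcal D_j$. The additional cost is at most
$$C\sum_{2^{-j}\le\varepsilon}\varepsilon^{-3}2^{-j}\big(1+2^{-j/2}/\varepsilon\big)\le C\varepsilon^{-5/2}\le C\varepsilon^{-\alpha},$$
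because $\alpha=3-2/d\ge5/2$. The proof of Theorem 1 now applies unchanged.

*Step 2. Reading digits.* Fix a patch $S$. On leaves marked *in* or *out*, replace the polynomial by $0$ or $-1$ respectively. Write each coefficient as a difference of two nonnegative integers at most $m$.

Membership of $x$ in $S$ is determined by $O(\log m)$ binary digits. These are the digits of the integers just defined, on the leaf containing $x$, and the digits of the truncated local coordinates of $x$. We claim that each digit is computed by a graph with coordinate cuts of size at most
$$C\big(\Lambda(S)+\varepsilon^{-3/2}\big).\tag{12}$$

For a digit of a coefficient, follow the dyadic tree. For a digit of a coordinate, follow the tree and then distinguish two cases.

- A leaf with $2^{-j}\le\varepsilon$ needs at most $2^{b_j}$ further cuts, and $\Lambda$ accounts for them.
- For each $j$ with $2^{-j}>\varepsilon$, merge all leaves in $\mathcal D_j$. On their union, the digit is a step function of one coordinate with at most $2^{j+b_j}$ steps. These numbers sum to at most $C\varepsilon^{-3/2}$.

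This proves (12).

*Step 3. Computing the sign.* Let $k=\lceil s\rceil-1\le d/2$. Expanded in the digits, the value of the polynomial is a sum of $L=O((\log m)^{k+1})$ terms. Each is $\pm2^e$ times a product of at most $k+1$ digits, with $e\in\mathbb Z$.

Add the terms in order of increasing $e$, retaining only the integer $\lfloor2^{-e}\cdot(\text{partial sum})\rfloor$. It has modulus at most $L$, and it can be updated from its previous value and the next term. Its final value is nonnegative exactly when the sum is.

After each term, merge the cells on which this integer agrees. This computes $\chi_S$ with $O(L^2)$ copies of the graphs of Step 2. Summing over the $O(1/\varepsilon)$ levels, the size of $\hat f$ is at most
$$C(\log m)^{d+2}\Big(\sum_a\Lambda(\hat S_a)+\varepsilon^{-5/2}\Big),$$
and Theorem 1 bounds its expectation. □

Corollary 1 follows from Proposition 1, Theorem 1, Theorem 3(a) and Proposition B1.
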